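# On Active Hypothesis Testing via a Tunable Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hypothesis testing under the tunable loss of Liao *et al.* when each of the $n$ experiments may be selected in view of the earlier outcomes. For loss parameter $\nu\le 1/2$, we obtain a single-letter formula for the optimal adaptive error exponent, for any finite number of simple or composite hypotheses. It is the non-adaptive formula with its maximum and minimum interchanged. Under explicit non-degeneracy conditions, we determine the optimal risk up to a constant factor and show that $\Theta(\log n)$ rounds of adaptation are necessary and sufficient to reach it. For $M$ simple hypotheses and every $\nu\in(0,\infty]$, the supremum of the factor by which adaptation improves the exponent is $M(M-1)\max\{1/2,1-\nu\}$. Thus adaptation can improve the exponent for two simple hypotheses if and only if $\nu<1/2$.

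## I. Introduction

In active hypothesis testing, which goes back to Chernoff [1], the statistician selects an experiment before each observation. A basic question is how much is gained by letting this selection depend on the data.

For a fixed sample size and the $0$-$1$ loss, Hayashi [2] showed that adaptation does not improve the error exponent for two simple hypotheses. With three hypotheses it can. This is seen in Berlekamp's work on feedback codes [3] (see [4] for recent work on that problem) and in the work of Nitinawarat, Atia and Veeravalli [5], who gave upper and lower bounds on the adaptive exponent. For best-arm identification, Komiyama, Tsuchiya and Honda [6] expressed the optimal rate as a limit of games with more and more stages, and constant-factor approximations appear in [7]. We know of no single-letter formula for general models under the $0$-$1$ loss.

Liao *et al.* [8] introduced a family of losses, indexed by $\nu\in[1,\infty]$, that joins the log-loss to the $0$-$1$ loss. Sypherd *et al.* [9] extended it to $\nu>0$, so that it contains the exponential loss at $\nu=1/2$. Kamatsuka [10] used the family with $\nu\ge1$ to score randomized tests of two simple hypotheses from a single repeated experiment. That paper found that the Stein exponent is unchanged and gave lower bounds on the Bayesian exponent.

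We ask whether the value of adaptation depends on $\nu$. The answer changes at $\nu=1/2$.

- For $\nu\le1/2$, we determine the adaptive Bayesian exponent and the whole region of achievable exponents (Theorem 1). Under non-degeneracy conditions, we also find the order of the optimal risk and the number of rounds it requires (Theorem 2).
- For two simple hypotheses, we extend Hayashi's theorem to all $\nu\ge1/2$ (Theorem 3). For every $M$ and $\nu$, we find the largest gain from adaptation (Theorem 4).
- The formula at $\nu=1/2$ determines the adaptive exponent for all larger $\nu$, including the $0$-$1$ loss, within a factor of two (Corollary 1).

Our policies are driven by a standard no-regret algorithm [11]. Degenne, Koolen and Ménard [12] used such algorithms to select experiments in the fixed-confidence setting. Here a regret bound, valid on every sample path, is applied inside an exponential moment. The resulting formula has the form of Hopf's solution of a Hamilton–Jacobi equation with convex initial data [13], although we use no theory of such equations.

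## II. Preliminary

All alphabets and action sets are finite, and logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, and $w^s:=\prod_\theta w_\theta^{s_\theta}$.

### A. Active hypothesis testing

A parameter space $\Theta$ with $N$ elements is partitioned into nonempty hypotheses $\Theta_1,\dots,\Theta_M$, where $M\ge2$. The hypotheses are *simple* if $N=M$. Each action $a\in\mathcal A$ has an outcome alphabet $\mathcal X_a$. Given $\theta$, the past and the current action $a$, the outcome has distribution $p^a_\theta$. We assume throughout that $p^a_\theta(x)>0$ for all $x\in\mathcal X_a$.

**Definition 1 (Policy).** A *policy* specifies each action $a_t$, $t=1,\dots,n$, as a function of the past outcomes $x^{t-1}$. A *$k$-round policy* proceeds in at most $k$ rounds. At the start of each round it chooses, from the data so far, the length of the round and all of its actions. A one-round policy is called *open-loop*.

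For a given policy, define vectors in $\mathbb R^\Theta$ by
$$\ell_t:=\big(\log p^{a_t}_\theta(x_t)\big)_{\theta},\qquad u_t:=\ell_1+\dots+\ell_t .$$
The probability of $x^n$ under $\theta$ is then $e^{u_{n,\theta}}$. Let $\omega:=\max_{a,x,\theta,\theta'}\log\big(p^a_\theta(x)/p^a_{\theta'}(x)\big)$.

**Definition 2 (Logarithmic Hellinger transform).** For $s$ in the simplex $\Delta$ of distributions on $\Theta$,
$$C_a(s):=-\log\sum_{x\in\mathcal X_a}\prod_\theta p^a_\theta(x)^{s_\theta},\qquad C^*(s):=\max_a C_a(s).$$

Each $C_a$ is smooth, concave and nonnegative on $\Delta$, and it vanishes at the vertices. Up to normalization, it is a multivariate Rényi divergence [14].

The following results are recalled for comparison and are not used in the proofs.

**Proposition 1 ([2], [5]).** For simple hypotheses, the optimal adaptive exponent of the Bayesian error probability is at most
$$\min_{i<j}\ \max_{0\le\sigma\le1}C^*\big(\sigma e_i+(1-\sigma)e_j\big).\tag{1}$$
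For $M=2$, this value is attained by repeating one action.

### B. Tunable loss

**Definition 3 ($\nu$-loss [8], [9]).** For $\nu\in(0,\infty]$, the loss for assigning probability $\delta$ to the truth is
$$L_\nu(\delta):=\int_\delta^1 t^{-1/\nu}\,dt .$$

For $\nu\ne1,\infty$, this equals $\frac{\nu}{\nu-1}(1-\delta^{(\nu-1)/\nu})$. It is nonincreasing in $\nu$. In particular, $L_\infty(\delta)=1-\delta$ and $L_1(\delta)=-\log\delta$, while $L_{1/2}(\delta)=(1-\delta)/\delta$ is the odds reported against the truth.

For $y\in(0,\infty)^M$, let $\varphi_\nu(y):=\min_\delta\sum_iy_iL_\nu(\delta_i)$, where $\delta$ ranges over distributions on $\{1,\dots,M\}$.

**Proposition 2 ([8], [9]).** For $\nu<\infty$, the minimum is attained at $\delta_i\propto y_i^\nu$. For $\nu\ne1,\infty$,
$$\varphi_\nu(y)=\frac{\nu}{1-\nu}\Big\{\Big(\sum_iy_i^\nu\Big)^{1/\nu}-\sum_iy_i\Big\}.$$

Consequently, the minimal Bayes risk is a function of Arimoto's conditional entropy, whose relation to the error probability is studied in [15].

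## III. Active Hypothesis Testing via a Tunable Loss

As in [10], a test assigns to each $x^n$ a distribution $\delta(x^n,\cdot)$ on the hypotheses. Fix a prior $\pi$ on $\Theta$ with smallest entry $\pi_{\min}>0$.

**Definition 4 ($\nu$-error and $\nu$-Bayesian error).** The $\nu$-error of a policy and a test at $\theta\in\Theta_i$ is
$$R_{\nu,n}(\theta):=\mathbb E_\theta\big[L_\nu(\delta(X^n,i))\big].$$
Let $r_{\nu,n}$ be the minimum of $\sum_\theta\pi_\theta R_{\nu,n}(\theta)$ over all policies and tests. Let $r^{(k)}_{\nu,n}$ be the minimum over $k$-round policies and tests.

A randomized policy is a mixture of deterministic ones, so randomization cannot lower any weighted sum of the $\nu$-errors.

**Definition 5 (Error exponents).** The adaptive and open-loop exponents are
$$D_\nu:=\liminf_{n\to\infty}-\frac1n\log r_{\nu,n},\qquad D_\nu^{\rm ol}:=\liminf_{n\to\infty}-\frac1n\log r^{(1)}_{\nu,n}.$$
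A vector $E\in[0,\infty)^\Theta$ is *achievable* if some sequence of policies and tests has $R_{\nu,n}(\theta)\le e^{-nE_\theta+o(n)}$ for every $\theta$.

Both exponents are nondecreasing in $\nu$.

**Definition 6 (Capped simplex).** For $0<\nu\le1/2$,
$$K_\nu:=\{s\in\Delta:\ s(\Theta_i)\le1-\nu\ \text{ for all } i\}.$$

## IV. Main Results

**Theorem 1.** Let $0<\nu\le1/2$. Then
$$D_\nu=\min_{s\in K_\nu}\max_a C_a(s),\qquad D_\nu^{\rm ol}=\max_\lambda\min_{s\in K_\nu}\sum_a\lambda_aC_a(s),\tag{2}$$
where $\lambda$ ranges over distributions on $\mathcal A$. For every $n$,
$$\pi_{\min}e^{-nD_\nu}\le r_{\nu,n}\le N^{1+1/\nu}\exp\Big(-nD_\nu+\omega\sqrt{\tfrac n2\log N}\Big).\tag{3}$$
Moreover, $E$ is achievable if and only if $s\cdot E\le C^*(s)$ for all $s\in K_\nu$.

*Remark 1.* The two values in (2) can differ because $C_a$ is concave in the minimizing variable. The open-loop minimum is attained at a vertex of $K_\nu$, which involves only two parameter values. The adaptive minimum may involve all of them.

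*Remark 2.* The policy behind (3) is explicit. At time $t$, form the distribution proportional to $e^{u_{t-1,\theta}/\beta}$, where $\beta=\omega\sqrt{n/(8\log N)}$. If one hypothesis has mass above $1-\nu$, rescale it to mass $1-\nu$ and the rest to mass $\nu$. Call the result $s_t$, and choose an action that maximizes $C_a(s_t)$.

*Proof.* The proof is in Appendix A. ∎

**Theorem 2.** Let $0<\nu\le1/2$, and let $s^*$ minimize $C^*$ on $K_\nu$.

1. If the minimizer is unique, there are $A<\infty$ and $\vartheta_1\in(0,1)$ such that, for all $n,k\ge1$,
$$r^{(k)}_{\nu,n}\le A\exp\big(-nD_\nu+An\vartheta_1^k\big).$$
In particular, $\pi_{\min}e^{-nD_\nu}\le r_{\nu,n}\le Ae^{-nD_\nu}$.

2. Suppose that some $d$ satisfies $s^*\pm d\in K_\nu$ and
$$\kappa:=D_\nu-\max_a\tfrac12\big\{C_a(s^*+d)+C_a(s^*-d)\big\}>0.$$
Then there is $\vartheta_2\in(0,1)$ such that, for all $n,k\ge1$,
$$r^{(k)}_{\nu,n}\ge\pi_{\min}\exp\big(-nD_\nu+\kappa n\vartheta_2^{k-1}\big).$$

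*Remark 3.* By concavity, $\kappa>0$ unless some $C_a$ with $C_a(s^*)=D_\nu$ is affine on the segment $[s^*-d,s^*+d]$. When both parts apply, no bounded number of rounds attains $D_\nu$. In that case, $\Theta(\log n)$ rounds are necessary and sufficient for a risk of $O(r_{\nu,n})$.

*Proof.* The proof is in Appendix B. ∎

**Theorem 3.** For two simple hypotheses, let $1/2\le\nu\le\infty$ and $z:=\min\{\nu,1\}$. Then
$$D_\nu=D_\nu^{\rm ol}=\max_{1-z\le\sigma\le z}C^*(\sigma,1-\sigma).$$

*Remark 4.* For $\nu\le1/2$, Theorem 1 gives instead the *minimum* of the same function over $[\nu,1-\nu]$. With a single action and $\nu\ge1$, Theorem 3 gives the Chernoff information. This elementary special case supplies the upper and lower bounds left open in [10].

*Proof.* The proof is in Appendix C. ∎

**Theorem 4.** For every $M\ge2$ and $\nu\in(0,\infty]$,
$$\sup\frac{D_\nu}{D_\nu^{\rm ol}}=M(M-1)\max\Big\{\frac12,\,1-\nu\Big\},$$
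where the supremum is over all models with $M$ simple hypotheses and $D_\nu^{\rm ol}>0$.

*Proof.* The proof is in Appendix D. ∎

**Corollary 1.** For every model and every $\nu\in[1/2,\infty]$,
$$\min_{s\in K_{1/2}}C^*(s)\ \le\ D_\nu\ \le\ 2\min\{\nu,1\}\min_{s\in K_{1/2}}C^*(s).$$

*Remark 5.* At $\nu=\infty$, this locates the adaptive exponent of the error probability within a factor of two, uniformly in $M$. The pairwise bound (1) can be too large by a factor of order $M$.

*Proof.* Both statements are proved in Appendix E. ∎

**Example 1.** Two coins have biases $0.5$ and $0.7$, and we must decide which is which. An action selects the coin to toss. Put
$$c(\sigma):=-\log\big(0.5^\sigma0.7^{1-\sigma}+0.5^\sigma0.3^{1-\sigma}\big).$$
For $\nu<1/2$, Theorem 1 gives
$$D_\nu=\min_{\nu\le\sigma\le1-\nu}\max\{c(\sigma),c(1-\sigma)\},\qquad D^{\rm ol}_\nu=\frac{c(\nu)+c(1-\nu)}2 .$$
The function $e^{-c(\sigma)}-e^{-c(1-\sigma)}$ is a combination of four distinct exponentials, so its only zeros are $0$, $1/2$ and $1$. Hence $c(\nu)\ne c(1-\nu)$. Together with the strict concavity of $c$, this gives $D_\nu>D^{\rm ol}_\nu$ for every $\nu<1/2$. For $\nu\ge1/2$, the two exponents agree by Theorem 3.

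**Example 2.** One of $M\ge3$ messages is sent over a binary symmetric channel with crossover probability $p\in(0,1/2)$ and noiseless feedback. An action is the set $a$ of messages that send the symbol $1$. Then $C_a(s)=c(s(a))$, where now
$$c(\sigma):=-\log\big(p^\sigma(1-p)^{1-\sigma}+p^{1-\sigma}(1-p)^\sigma\big).$$
If $\max_is_i\le2/3$, some set has mass in $[1/3,2/3]$. Otherwise the best action isolates the largest entry. The extremal points are therefore $(\frac13,\frac13,\frac13,0,\dots)$ and $(1-\nu,\nu,0,\dots)$, and
$$D_\nu=c\big(\min\{\nu,1/3\}\big),\qquad 0<\nu\le1/2 .$$
By (3), this remains true for a uniform prior on $M=e^{o(n)}$ messages. The value $c(1/3)$ is Berlekamp's zero-rate exponent for the error probability [3]. For $M=3$ and $1/3<\nu\le1/2$, both parts of Theorem 2 apply, with $s^*$ uniform and $d$ a small multiple of $(1,1,-2)$.

## V. Conclusion

For $\nu\le1/2$, the logarithm of the optimal loss is, up to a bounded term, a convex function of the log-likelihoods. This gives a single-letter solution of the adaptive problem, and it allows adaptation to help even for two simple hypotheses. For $\nu>1/2$ and three or more parameter values, we have determined the exponent only within the factor of Corollary 1. Its exact value is left open, as are models with unequal supports and the prefactor when the minimizer in (2) is not unique.

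## Appendix A: Proof of Theorem 1

We begin with three lemmas. Let $y_{(1)}\ge y_{(2)}$ denote the two largest entries of $y$.

**Lemma 1.** For $0<\nu<1$,
$$y_{(1)}^{1-\nu}y_{(2)}^\nu\le\varphi_\nu(y)\le\frac{\nu}{1-\nu}M^{1/\nu}\,y_{(1)}^{1-\nu}y_{(2)}^\nu .$$
For $\nu\ge1$, we have $\varphi_\nu(y)\ge y_{(2)}$.

*Proof.* Let $\nu<1$. By homogeneity, take $y_{(1)}=1$, and put $\xi=y_{(2)}^\nu\le1$. Dropping all but the two largest entries can only decrease $\varphi_\nu$. Bernoulli's inequality then gives
$$\varphi_\nu(y)\ge\frac\nu{1-\nu}\big\{(1+\xi)^{1/\nu}-1-\xi^{1/\nu}\big\}\ge\frac\nu{1-\nu}\Big(\frac\xi\nu-\xi\Big)=\xi .$$
Convexity in $\xi\in[0,1]$ gives
$$\varphi_\nu(y)\le\frac\nu{1-\nu}\big\{(1+(M-1)\xi)^{1/\nu}-1\big\}\le\frac\nu{1-\nu}M^{1/\nu}\xi .$$
Finally, $\varphi_\nu(y)\ge\varphi_\infty(y)=\sum_iy_i-y_{(1)}\ge y_{(2)}$ for every $\nu$. ∎

The next lemma is the standard bound for "follow the regularized leader" [11]. The *oscillation* of a vector is its largest entry minus its smallest.

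**Lemma 2.** Let $K\subset\Delta$ be nonempty, compact and convex. There is a rule that selects $s_t\in K$ from $g_1,\dots,g_{t-1}$ such that, for all $g_1,\dots,g_n\in\mathbb R^\Theta$ of oscillation at most $b$,
$$\max_{s\in K}\sum_ts\cdot g_t\le\sum_ts_t\cdot g_t+b\sqrt{\tfrac n2\log N}.$$

*Proof.* We may assume $b>0$. Let $H$ be the Shannon entropy, and put $\Phi(u):=\max_{s\in K}\{s\cdot u+\beta H(s)\}$, with maximizer $s(u)$. Since $H$ is $1$-strongly concave in $\|\cdot\|_1$, every $s'\in K$ with $\xi=\|s'-s(u)\|_1$ satisfies
$$s'\cdot(u+g_t)+\beta H(s')\le\Phi(u)+s(u)\cdot g_t+\frac{b\xi}2-\frac{\beta\xi^2}2 .$$
Hence $\Phi(u+g_t)\le\Phi(u)+s(u)\cdot g_t+b^2/(8\beta)$. Take $s_t=s(g_1+\dots+g_{t-1})$ and sum over $t$. The claim follows from $0\le H\le\log N$ with $\beta=b\sqrt{n/(8\log N)}$. ∎

**Lemma 3.** For any policy, and any $s_t\in\Delta$ that depend only on $x^{t-1}$,
$$\sum_{x^n}\exp\sum_{t=1}^n\big\{s_t\cdot\ell_t+C_{a_t}(s_t)\big\}=1 .$$
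In particular, $\sum_{x^n}e^{s\cdot u_n}\ge e^{-nC^*(s)}$ for every fixed $s\in\Delta$.

*Proof.* Given $x^{t-1}$, the $t$-th factor sums to one over $x_t$, by the definition of $C_a$. ∎

Fix a policy, and put $w_\theta=\pi_\theta e^{u_{n,\theta}}$ and $y_i=\sum_{\theta\in\Theta_i}w_\theta$. The best test has risk $\sum_{x^n}\varphi_\nu(y)$.

Let $v_i=\max_{\theta\in\Theta_i}w_\theta$, so that $v_i\le y_i\le Nv_i$. Because $\nu\le1/2$, the maximum of $w^s$ over $K_\nu$ puts mass $1-\nu$ on the largest $v_i$ and mass $\nu$ on the second largest. Lemma 1 therefore gives
$$\max_{s\in K_\nu}w^s\le\varphi_\nu(y)\le N^{1+1/\nu}\max_{s\in K_\nu}w^s .\tag{4}$$
This holds for arbitrary positive weights $\pi_\theta$. Put $D:=\min_{K_\nu}C^*$.

*(Converse part):* By (4) and Lemma 3, every policy has risk at least $\pi^se^{-nC^*(s)}$ for every $s\in K_\nu$. This gives $r_{\nu,n}\ge\pi_{\min}e^{-nD}$.

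With the weights $e^{nE_\theta}$ in place of $\pi_\theta$, the same bound reads
$$\sum_\theta e^{nE_\theta}R_{\nu,n}(\theta)\ge e^{n(s\cdot E-C^*(s))}.$$
If $E$ is achievable, the left side is at most $e^{o(n)}$, so $s\cdot E\le C^*(s)$.

*(Direct part):* Apply Lemma 2 with $K=K_\nu$ and $g_t=\ell_t+E$, where $b$ is $\omega$ plus the oscillation of $E$. Since $s_t$ is known before time $t$, we may choose $a_t$ with $C_{a_t}(s_t)=C^*(s_t)$. Put $\Gamma:=\max_{s\in K_\nu}\{s\cdot E-C^*(s)\}$. On every path,
$$\max_{s\in K_\nu}s\cdot(u_n+nE)\le\sum_t\big\{s_t\cdot\ell_t+C_{a_t}(s_t)\big\}+n\Gamma+b\sqrt{\tfrac n2\log N}.$$
Exponentiate, sum over $x^n$, and use Lemma 3 and (4). The best test for the weights $e^{nE_\theta}$ then satisfies
$$\sum_\theta e^{nE_\theta}R_{\nu,n}(\theta)\le N^{1+1/\nu}\exp\Big(n\Gamma+b\sqrt{\tfrac n2\log N}\Big).$$
Thus $E$ is achievable if $\Gamma\le0$. Taking $E=0$ and using $\pi_\theta\le1$ gives $D_\nu=D$ and (3).

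*(Open-loop part):* If the action sequence is fixed and has empirical distribution $\lambda$, then
$$\sum_{x^n}e^{s\cdot u_n}=\exp\Big(-n\sum_a\lambda_aC_a(s)\Big).$$
The maximum in (4) is at most the sum of $w^s$ over the finitely many vertices of $K_\nu$. Hence the risk is within constant factors of $\exp(-n\min_{s\in K_\nu}\sum_a\lambda_aC_a(s))$. Optimizing over $\lambda$ and letting $n\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Write $D=D_\nu$ and $K_0=K_\nu-s^*$. Every $d\in K_0$ has $|d|^2\le2$.

### Part 1

*Step 1: the minimum is sharp.* Call $a$ *active* if $C_a(s^*)=D$. Since $\mathcal A$ is finite and $K_0$ is a polytope containing $0$, there is $\rho>0$ with the following property. If $d\in K_0$ and $|d|\le\rho$, then $2d\in K_0$, and every action maximizing $C_a(s^*+d)$ is active.

If such a $d$ is nonzero, uniqueness gives an active $a$ with $C_a(s^*+d)>C_a(s^*)$. Concavity then gives $\nabla C_a(s^*)\cdot d>0$. So $\max_{a\text{ active}}\nabla C_a(s^*)\cdot d$ has a positive minimum over the unit vectors of the closed cone generated by $K_0$. Using Taylor's theorem near $0$ and compactness elsewhere, we find $\gamma>0$ such that
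$$C^*(s^*+d)\ge D+4\gamma|d|\qquad(d\in K_0).\tag{5}$$
If $K_0=\{0\}$, any $\gamma$ will do.

*Step 2: the policy.* Let $B>0$ bound all values of $|\ell_t|$. Choose $\epsilon\in(0,1/4]$ so small that $\eta:=B^2\epsilon/\gamma$ satisfies
$$\eta\le\gamma/2,\qquad\eta\le\gamma\rho/2,\qquad\epsilon D+\eta\le\gamma\rho^2/4 .$$
Then choose an integer $\tau_0\ge1/\epsilon$ such that
$$\sum_{\tau\ge\tau_0}e^{-\eta\tau/4}\le1,\qquad e^{-\gamma\rho^2\tau_0/4}\le1-e^{-\gamma\rho}.$$
Define
$$F_\tau(u):=\max_{d\in K_0}\Big\{d\cdot u-\frac{\gamma\tau}2|d|^2\Big\},\qquad G_\tau(u):=e^{F_\tau(u)-\eta\tau}.$$

The policy keeps a counter $\tau$, initially $n+\tau_0$. At the start of a round, let $u$ be the current log-likelihood vector and $d$ the maximizer in $F_\tau(u)$. Choose $a$ maximizing $C_a(s^*+d)$, use it $m:=\min\{\tau-\tau_0,\lfloor\epsilon\tau\rfloor\}$ times, and decrease $\tau$ by $m$. Stop after $k$ rounds or when $\tau=\tau_0$.

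The values of the counter are deterministic. Since $m\ge\epsilon(\tau-\tau_0)/2$, the final value $\bar\tau$ satisfies
$$\bar\tau\le\tau_0+(1-\epsilon/2)^kn .\tag{6}$$

*Step 3: one round.* Strong concavity, applied at the competitor $0$, gives $F_\tau(u)\ge\gamma\tau|d|^2/2$. Equality holds if $|d|\le\rho$. Indeed, in that case $[0,2d]\subset K_0$, and stationarity along this segment gives $d\cdot u=\gamma\tau|d|^2$.

Let $v$ be the sum of the $\ell_t$ in the round, so that $|v|\le Bm$. For $d'=d+h\in K_0$, strong concavity gives
$$d'\cdot(u+v)-\frac{\gamma(\tau-m)}2|d'|^2\le F_\tau(u)-\frac{\gamma\tau}2|h|^2+d\cdot v+Bm|h|+\gamma m\big(|d|^2+|h|^2\big).$$
We have $m\le\tau/4$, $|d|^2\le2|d|$, and $Bm|h|-\gamma\tau|h|^2/4\le B^2m^2/(\gamma\tau)\le\eta m$. Therefore
$$F_{\tau-m}(u+v)\le F_\tau(u)+d\cdot v+2\gamma m|d|+\eta m .$$

For a function $f$, put $Tf:=e^{mD}\sum_{x^m}e^{s^*\cdot v}f(u+v)$, where the sum is over the outcomes of the round. The last inequality and (5) give
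$$T1=e^{m(D-C_a(s^*))},\qquad TG_{\tau-m}\le G_\tau(u)\,e^{2m(\eta-\gamma|d|)}.$$
There are three cases.

- If $|d|\le\eta/\gamma$, then $a$ is active, so $T1=1$. Also,
$$TG_{\tau-m}\le\exp\Big\{\tau\Big(\frac{\eta^2}{2\gamma}-\eta+2\epsilon\eta\Big)\Big\}\le e^{-\eta\tau/4}.$$
- If $\eta/\gamma<|d|\le\rho$, then $T1=1$ and $TG_{\tau-m}\le G_\tau(u)$.
- If $|d|>\rho$, then $TG_{\tau-m}\le e^{-\gamma\rho}G_\tau(u)$. Since $G_\tau(u)\ge e^{\tau(\gamma\rho^2/2-\eta)}$, we also have
$$T1\le e^{\epsilon D\tau}\le e^{-\gamma\rho^2\tau/4}G_\tau(u)\le(1-e^{-\gamma\rho})G_\tau(u).$$

In every case, each constant $\alpha\in[0,1]$ satisfies
$$T(\alpha+G_{\tau-m})\le\alpha+e^{-\eta\tau/4}+G_\tau(u).\tag{7}$$

*Step 4: all rounds.* The rounds use $n'=n+\tau_0-\bar\tau$ samples. Apply (7) backward from the last round, starting with $\alpha=0$. The accumulated constant never exceeds $1$, by the choice of $\tau_0$. Thus
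$$e^{n'D}\sum_{x^{n'}}e^{s^*\cdot u_{n'}}G_{\bar\tau}(u_{n'})\le1+G_{n+\tau_0}(0)\le2 .$$
Moreover, $\max_{s\in K_\nu}e^{s\cdot u}\le e^{s^*\cdot u}G_{\bar\tau}(u)e^{(\gamma+\eta)\bar\tau}$. Append the unused samples to the last round and ignore them. By (4),
$$r^{(k)}_{\nu,n}\le2N^{1+1/\nu}\exp\big\{-nD+(D+\gamma+\eta)\bar\tau\big\}.$$
The first claim follows from (6), with $\vartheta_1=1-\epsilon/2$. The second follows from (3) and from letting $k\to\infty$.

### Part 2

Let $B'$ bound all values of $|d\cdot\ell_t|$, and put $\vartheta:=\kappa/(2\kappa+B')$. We claim that every $k$-round policy of length $m$ and every $\xi\in\mathbb R$ satisfy
$$Y:=e^{mD}\sum_{x^m}e^{s^*\cdot u_m+|\xi+d\cdot u_m|}\ge e^{\kappa\vartheta^{k-1}m}.\tag{8}$$

For $k=1$, replace the absolute value by each of its two signs and take the geometric mean of the two lower bounds. The actions are fixed, so both sums factorize, and $Y\ge e^{\kappa m}$.

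Let $k\ge2$, and suppose that $m'$ samples remain after the first round. By Lemma 3, the weights $e^{jD+s^*\cdot u_j}$ of any policy of length $j$ sum to at least one. This gives two bounds.

- Conditioning on the first round and applying the induction hypothesis to the rest yields $Y\ge e^{\kappa\vartheta^{k-2}m'}$.
- The last $m'$ samples change the absolute value by at most $B'm'$. Summing them out and applying the case $k=1$ to the first round yields $Y\ge e^{\kappa(m-m')-B'm'}$.

If $m'\ge\vartheta m$, the first bound proves (8). Otherwise the second does, because $\kappa-(\kappa+B')\vartheta=\kappa\vartheta$.

Since $s^*\pm d\in K_\nu$, (4) gives $\varphi_\nu(y)\ge\pi_{\min}e^{s^*\cdot u_n+|d\cdot u_n|}$. Now apply (8) with $\xi=0$. ∎

## Appendix C: Proof of Theorem 3

We treat $M$ simple hypotheses, for use in Appendix D. Let $\nu\ge1/2$ and $z=\min\{\nu,1\}$, and define
$$I_{ij}:=\{\sigma e_i+(1-\sigma)e_j:1-z\le\sigma\le z\},$$
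$$\hat C^{ij}_a:=\max_{s\in I_{ij}}C_a(s),\qquad U_z:=\min_{i<j}\max_a\hat C_a^{ij}.$$
We prove that
$$\binom M2^{-1}U_z\le D^{\rm ol}_\nu\le D_\nu\le U_z .\tag{9}$$
For $M=2$, this is the theorem. Both directions use the identity
$$y_{(1)}^{1-z}y_{(2)}^z=\max_{i<j}\min_{s\in I_{ij}}y^s .\tag{10}$$

*(Converse part):* Fix a policy and a pair $i<j$. Apply Lemma 2 with $K=I_{ij}$ and $g_t=-\ell_t$. This gives points $s_t\in I_{ij}$, depending only on $x^{t-1}$, such that
$$\min_{s\in I_{ij}}s\cdot u_n\ge\sum_ts_t\cdot\ell_t-\omega\sqrt{\tfrac n2\log M}.$$
By Lemma 1, (10) and Lemma 3, the risk of the policy is at least
$$\pi_{\min}\exp\Big(-\max_{x^n}\sum_t\hat C^{ij}_{a_t}-\omega\sqrt{\tfrac n2\log M}\Big).\tag{11}$$
Hence $D_\nu\le U_z$.

*(Direct part):* Let $\nu<1$. For each pair, choose an action and a point $s\in I_{ij}$ that attain $\max_a\hat C_a^{ij}$, and use that action at least $\lfloor n/\binom M2\rfloor$ times. By Lemma 1 and (10), the risk is at most a constant times the sum of $\sum_{x^n}e^{s\cdot u_n}$ over the chosen points $s$. Since all $C_a$ are nonnegative, $D_\nu^{\rm ol}\ge U_\nu/\binom M2$.

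For $\nu\ge1$, use $D^{\rm ol}_\nu\ge D^{\rm ol}_{\nu'}$ and let $\nu'\uparrow1$, noting that $U_z$ is continuous in $z$. ∎

## Appendix D: Proof of Theorem 4

*(Upper bound):* For $\nu\ge1/2$, this follows from (9).

For $\nu<1/2$, the vertices of $K_\nu$ are the points $s^{ij}:=(1-\nu)e_i+\nu e_j$ with $i\ne j$. By Theorem 1, there are actions $a_{ij}$ with $C_{a_{ij}}(s^{ij})\ge D_\nu$. The point $s^{ji}$ is a convex combination of $s^{ij}$ and $e_j$, with weight $\nu/(1-\nu)$ on the former. By concavity,
$$C_{a_{ij}}(s^{ji})\ge\frac{\nu}{1-\nu}D_\nu .$$
Let $\lambda$ be the uniform mixture of the $M(M-1)$ actions $a_{ij}$. At each vertex $s^{ij}$, the actions $a_{ij}$ and $a_{ji}$ together give
$$\sum_a\lambda_aC_a(s^{ij})\ge\frac{D_\nu}{(1-\nu)M(M-1)}.$$
By concavity, the same bound holds on all of $K_\nu$, and hence for $D^{\rm ol}_\nu$.

*(Lower bound):* Let $\Lambda>0$. For each $q\in\Delta$ with at least two positive entries, define an action $q$ with outcome alphabet $\operatorname{supp}q$ by
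$$p^q_\theta(x)\propto\exp\big(-\Lambda\,\mathbf 1\{x=\theta\}/q_x\big).$$
Each normalizing constant lies in $[1,M]$. It follows that
$$|C_q(s)-\Lambda\mu_q(s)|\le\log M,\qquad\text{where }\ \mu_q(s):=\min_{x\in\operatorname{supp}q}\frac{s_x}{q_x}.\tag{12}$$

Put $\nu_0=\min\{\nu,1/2\}$ and fix $\epsilon\in(0,1)$. Each $\mu_q$ is continuous and satisfies $\mu_q(q)=1$. By compactness, there is a finite set $\mathcal A\subset K_{\nu_0}$, independent of $\Lambda$, such that $\max_{q\in\mathcal A}\mu_q\ge1-\epsilon$ on $K_{\nu_0}$. For this model, Theorem 1 gives
$$D_\nu\ge D_{\nu_0}\ge(1-\epsilon)\Lambda-\log M .$$
For large $\Lambda$, the upper bound proved above then shows that $D_\nu^{\rm ol}>0$.

On the edge $[e_i,e_j]$, the function $\mu_q$ vanishes unless $\operatorname{supp}q=\{i,j\}$. We use this to bound $D^{\rm ol}_\nu$.

Let $\nu\le1/2$. If $q\in\mathcal A$ has support $\{i,j\}$, then $q_i,q_j\in[\nu,1-\nu]$, so
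$$\mu_q(s^{ij})+\mu_q(s^{ji})\le\frac\nu{q_j}+\frac\nu{q_i}=\frac{\nu}{q_iq_j}\le\frac1{1-\nu}.$$
Bounding the open-loop minimum in (2) by the average over ordered pairs gives
$$D^{\rm ol}_\nu\le\frac{\Lambda}{(1-\nu)M(M-1)}+\log M .$$

Let $\nu>1/2$. In any fixed action sequence, some pair $\{i,j\}$ is the support of at most $n/\binom M2$ of the actions. Since $\mu_q\le1$ on $\Delta$, (11) and (12) give
$$D_\nu^{\rm ol}\le\frac{2\Lambda}{M(M-1)}+\log M .$$

In both cases, let $\Lambda\to\infty$ and then $\epsilon\to0$. ∎

## Appendix E: Proof of Corollary 1

The lower bound follows from $D_\nu\ge D_{1/2}$ and Theorem 1.

For the upper bound, let $z=\min\{\nu,1\}$ and fix a policy. Since $\sum_{x^n}y_{(1)}\le1$, Hölder's inequality and Lemma 1 give
$$\frac1{M^2}\sum_{x^n}\varphi_{1/2}(y)\le\sum_{x^n}\big(y_{(1)}^{1-z}y_{(2)}^z\big)^{\frac1{2z}}\,y_{(1)}^{1-\frac1{2z}}\le\Big(\sum_{x^n}\varphi_\nu(y)\Big)^{\frac1{2z}}.$$
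Hence $r_{\nu,n}\ge(r_{1/2,n}/M^2)^{2z}$, and so $D_\nu\le2zD_{1/2}$.

For Remark 5, take the actions $q=(e_i+e_j)/2$, $i<j$, of Appendix D. By (12), the bound (1) is at least $\Lambda-\log M$. Evaluating $C^*$ at the uniform distribution gives $D_\infty\le4\Lambda/M+2\log M$. The ratio of these two bounds tends to $M/4$ as $\Lambda\to\infty$. ∎
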